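# Achieving Information Bounds in the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov and Bickel showed that a parameter can have positive semiparametric information and yet admit no polynomial rate of estimation. We show that the information can still give the exact Gaussian exponent of the error probability.

First, take any dominated model on a countably generated sample space. One estimator attains the information bound in Bahadur's sense at every point where the efficient influence function is a Fréchet derivative of the parameter in Hellinger distance. The bound is also attained in both examples of Ritov and Bickel, with no smoothness assumptions.

Second, take a compact model of densities bounded away from 0 and ∞, and a uniformly and continuously differentiable parameter. Suppose the parameter can be estimated uniformly at rate $n^{-\alpha}$, $\alpha\le 1/2$, on a small linear enlargement of the model. Then the bound holds, with an arbitrarily small loss in the constant, for all small deviations exceeding a multiple of $n^{-\alpha/(2-2\alpha)}$. This exponent is best possible. In particular, under these conditions the existence of any root-$n$ consistent estimator implies that the bound is attainable throughout the moderate deviation zone.

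Running head: Information bounds in the tails

AMS Subject Classification: 62G20, 62G05, 60F10

Key Words and Phrases: Semiparametric information, Bahadur efficiency, Moderate deviations, Functionals of a density.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent with law $P\in\mathbf P$. Throughout, the σ-field is countably generated and $\mathbf P$ is dominated by a probability measure $\mu$. We identify $P$ with its density $p$. Let $\theta$ be a real parameter with efficient influence function $\psi_P$, and let $\sigma^2(P)=\int\psi_P^2\,dP$ be the reciprocal of the information. The theory that goes back to Stein (1956) suggests that the error of a best estimate $T_n$ behaves like a $N(0,\sigma^2(P)/n)$ variable. On the logarithmic scale this means

$$P[|T_n-\theta(P)|>\varepsilon]\approx\exp\{-n\varepsilon^2/2\sigma^2(P)\}. \tag{1.1}$$

It is easy to see that one cannot do better. Write $K(Q,P)=\int q\log(q/p)\,d\mu$. For every event $B$,

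$$\log P^n(B)\ge-\{nK(Q,P)+\log 2\}/Q^n(B).$$

Suppose $\mathbf P$ contains a least favourable path, in the sense that

$$\theta(P_t)=\theta(P)+t+o(t),\qquad K(P_t,P)=t^2/2\sigma^2(P)+o(t^2). \tag{1.2}$$

Taking $Q=P_t$ with $t$ slightly larger than $\varepsilon$ gives the inequality of Bahadur (1960): every estimate that is consistent on $\mathbf P$ satisfies

$$\liminf_{\varepsilon\to0}\ \liminf_{n}\ \frac1{n\varepsilon^2}\log P[|T_n-\theta(P)|>\varepsilon]\ge-\frac1{2\sigma^2(P)}. \tag{1.3}$$

The same argument applies when $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$, provided the error is $o_p(\varepsilon_n)$ uniformly along the path. See Ermakov (2025).

Attainability is known under further structure. Bahadur (1967) and Kester and Kallenberg (1986) treat parametric models. Shen (2001) treats maximum likelihood in general parameter spaces, under restrictions on their size. Gao and Zhao (2011) obtain moderate deviations for Hadamard differentiable functions of the empirical distribution. Related minimax theories are those of Donoho and Liu (1991), for linear functionals on convex models, and Puhalskii and Spokoiny (1998), for large deviation risks.

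In the other direction, Ritov and Bickel (1990) considered $\int p^2$ and the slope in the model of Engle et al. (1986). In both the information is positive, but no estimate converges at a polynomial rate at every point. Later work, such as Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008), found rates and efficient estimates for particular functionals under smoothness conditions.

We ask instead for which deviations $\varepsilon$ the prediction (1.1) is correct.

In Section 2 we show that (1.3) is attained under a local condition on $\theta$, with no restriction on the size of the model. This includes both examples of Ritov and Bickel.

In Section 3 we let $\varepsilon$ shrink with $n$. For a class of models we show that an arbitrary estimate with rate $n^{-\alpha}$ guarantees (1.1) down to deviations of order $n^{-\alpha/(2-2\alpha)}$, and in general no further. Nothing is assumed about the form or the limit law of that estimate. This is our main result.

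## 2. The bounds are sharp for fixed deviations.

Let $H(P,Q)=\|\sqrt p-\sqrt q\|$, where $\|\cdot\|$ is the norm of $L_2(\mu)$. Hellinger distance would lose a factor of two in the exponent, so we use

$$d^2(P,Q)=\int\frac{(p-q)^2}{\max(p,q)}\,d\mu .$$

This is the square of a metric. Indeed, for $0\le x<y<z$, the quantity $(z-x)/\sqrt z$ is at least each of $(y-x)/\sqrt y$ and $(z-y)/\sqrt z$, and at most their sum. The triangle inequality for $d$ then follows from Minkowski's inequality. Moreover,

$$H\le d\le 2H,\qquad d^2(P,Q)\le 2K(Q,P). \tag{2.1}$$

The last inequality holds because $x\log(x/y)-x+y\ge(x-y)^2/\{2\max(x,y)\}$.

Define the slope $\sigma_*(P)$ of $\theta$ at $P$ by

$$\omega_P(r)=\sup\Big\{\frac{|\theta(Q)-\theta(P)|}{d(P,Q)}:Q\in\mathbf P,\ 0<d(P,Q)\le r\Big\},\qquad \sigma_*(P)=\lim_{r\downarrow0}\omega_P(r),$$

where the supremum of the empty set is 0.

**Theorem 1:** Let $\theta$ be any real function on $\mathbf P$. There is a sequence of estimates $T_n$ such that, at every $P\in\mathbf P$ with $\sigma_*(P)<\infty$,

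$$\limsup_{\varepsilon\to0}\ \limsup_n\ \frac1{n\varepsilon^2}\log P[|T_n-\theta(P)|>\varepsilon]\le-\frac1{2\sigma_*^2(P)}. \tag{2.2}$$

The right side is $-\infty$ when $\sigma_*(P)=0$. Further, $\sigma_*^2(P)\le\int\psi^2dP$ for any $\psi\in L_2(P)$ such that, as $H(P,Q)\to0$ with $Q\in\mathbf P$,

$$\theta(Q)-\theta(P)=2\int\psi\sqrt p\,(\sqrt q-\sqrt p)\,d\mu+o(H(P,Q)). \tag{2.3}$$

So the information bound is attained wherever (2.3) holds with $\psi=\psi_P$. We need no uniformity in $P$, no continuity of $\psi_P$, and no moments of $\psi_P$ beyond the second.

**Corollary 1:** In each of the following models there is an estimate satisfying (2.2) at every $P$, with $\sigma$ in place of $\sigma_*$.

a) $\mathbf P$ consists of all densities $p\le M$ on $[0,1]$, $\theta=\int p^2$, and $\sigma^2(P)=4\,\mathrm{Var}_P\,p(X)$.

b) $X=(W,Z,Y)$ and $Y=\beta W+t(Z)+e$, where $e$ is $N(0,1)$ and independent of $(W,Z)$. The function $t$ is an arbitrary measurable function. The law of $(W,Z)$ has an arbitrary density with respect to a fixed σ-finite measure, subject to $EW^2<\infty$ and $I=E\,\mathrm{Var}(W|Z)>0$. Here $\theta=\beta$ and $\sigma^2(P)=1/I$.

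No consistent estimate has a better exponent at any point in b), or at any point in a) with $\sigma(P)>0$ and $\|p\|_\infty<M$.

By the results of Ritov and Bickel, the iterated limit in a) cannot be replaced by a limit along $\varepsilon=n^{-\alpha}$ for any $\alpha>0$.

The estimate is a plug-in. We extend $\theta$ to all densities without increasing its slope at any point of $\mathbf P$, and evaluate the extension at a coarse histogram. Extensions that preserve local Lipschitz constants of globally Lipschitz functions were constructed by Di Marino, Gigli and Pratelli (2020) and De Ponti and Somaglia (2025). We give a direct argument, since $\theta$ need not be Lipschitz. The histogram bound is standard; compare Beirlant et al. (2001).

**Proof of Theorem 1:** Put $e_P(0)=0$, put $e_P(x)=\infty$ for $x>1$, and let

$$e_P(x)=x(1+x)\,\omega_P(2\sqrt x),\qquad 0<x\le1 .$$

Fix a distribution $F\ll\mu$. We claim that the closed intervals $\theta(P)\pm e_P(d(F,P))$, $P\in\mathbf P$, intersect pairwise.

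Let $P\ne Q$, $x=d(F,P)$ and $y=d(F,Q)$. We may assume $y\le x\le1$, and then $x>0$. If $y\ge x^2$, then $d(P,Q)\le x+y\le2\sqrt y\le 2\sqrt x$, so

$$|\theta(P)-\theta(Q)|\le(x+y)\min\{\omega_P(2\sqrt x),\omega_Q(2\sqrt y)\}\le e_P(x)+e_Q(y).$$

If $y<x^2$, then $d(P,Q)\le x+x^2\le2\sqrt x$, so $|\theta(P)-\theta(Q)|\le e_P(x)$. This proves the claim.

Each interval is compact or the whole line, so they have a common point $\bar\theta(F)$. Thus

$$|\bar\theta(F)-\theta(P)|\le e_P(d(F,P))\quad\text{for all }P\in\mathbf P. \tag{2.4}$$

Choose increasing finite partitions that together generate the σ-field, the $n$th having at most $\sqrt n$ cells. Let $\hat p_n$ be the histogram with respect to $\mu$, and let $p_n$ be its expectation. Set $T_n=\bar\theta(\hat p_n)$. This is measurable because $\hat p_n$ takes finitely many values.

By martingale convergence $d(p_n,p)\to0$. There are at most $(n+1)^{\sqrt n}$ values $q$ of $\hat p_n$, and each has probability at most $\exp\{-nK(q,p_n)\}$. Hence, by (2.1), for every $x>0$,

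$$\limsup_n n^{-1}\log P[d(\hat p_n,p)>x]\le-x^2/2 .$$

If $c>\sigma_*(P)$, then $e_P(x)\le cx$ for all small $x$. By (2.4), for small $\varepsilon$ the event $|T_n-\theta(P)|>\varepsilon$ implies $d(\hat p_n,p)>\varepsilon/c$. Letting $c\downarrow\sigma_*(P)$ gives (2.2).

Finally, by Cauchy–Schwarz, the linear term in (2.3) is at most

$$d(P,Q)\Big(\int\psi^2w\,dP\Big)^{1/2},\qquad w=\frac{4\max(p,q)}{(\sqrt p+\sqrt q)^2},$$

in absolute value. We have $1\le w\le4$, and $w\to1$ in $P$-probability as $Q\to P$. Dominated convergence gives the last assertion. □

**Proof of Corollary 1:** a) Write

$$\theta(Q)-\theta(P)=\int(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)(q+p).$$

By bounded convergence, $(\sqrt q+\sqrt p)(q+p)\to4p^{3/2}$ in $L_2$. Also $\int\sqrt p(\sqrt q-\sqrt p)=-H^2/2$. So (2.3) holds with $\psi=2(p-\theta(P))$. When $\sigma>0$ and $\|p\|_\infty<M$, the path $p(1+t\psi/\sigma^2)$ satisfies (1.2).

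b) Let $G$ be the law of $(W,Z)$ under $P$, with density $g$. Take a sequence $Q_k\to P$ along which $|\beta_k-\beta|/d(P,Q_k)\to\sigma_*(P)$. Let $g_k$ be its design densities, and put $f_k(w,z)=(\beta_k-\beta)w+t_k(z)-t(z)$. Then

$$H^2(P,Q_k)=\int(\sqrt g-\sqrt{g_k})^2+2\int\sqrt{gg_k}\,(1-e^{-f_k^2/8}).$$

Hence $g_k/g\to1$ and $f_k\to0$ in $G$-probability. Pass to an almost surely convergent subsequence. By Egorov's theorem the convergence is uniform on sets $S$ with $G(S)$ arbitrarily close to 1.

Fix $(w,z)\in S$, and let $\phi$ be the standard normal density. Put $u(y)=g\phi(y)$ and $u_k(y)=g_k\phi(y-f_k)$. Then

$$g_k^2f_k^2=\Big(\int y(u_k-u)\,dy\Big)^2\le\int\frac{(u_k-u)^2}{\max(u,u_k)}\,dy\ \int y^2\max(u,u_k)\,dy .$$

The last factor is $g(1+o(1))$, uniformly on $S$. Integrating over $S$ gives

$$d^2(P,Q_k)\ge(1-o(1))\int_Sf_k^2\,dG\ge(1-o(1))(\beta_k-\beta)^2\,v(S),$$

where

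$$v(S)=\inf_\tau\int_S(w-\tau(z))^2dG=E\Big[E(W^2 1_S|Z)-\frac{E(W1_S|Z)^2}{G(S|Z)}\Big].$$

By dominated convergence $v(S)\to I$ as $G(S)\to1$. Thus $\sigma_*^2(P)\le1/I$. The path $(\beta+s,\ t-sE(W|Z),\ G)$ has divergence exactly $s^2I/2$ from $P$, so (1.2) holds. □

## 3. Validity of the bounds for shrinking deviations.

Let $D$ be the convex hull of $\mathbf P-\mathbf P$ in $L_2(\mu)$. Fix $r_0>0$, as small as we please, and define the enlarged model

$$\mathbf P^+=\{p+h:\ p\in\mathbf P,\ h\in D,\ \|h\|\le r_0\}.$$

We assume the following.

i) $\mathbf P$ is compact in $L_2(\mu)$, and $0<a\le p\le b<\infty$ for all $p\in\mathbf P^+$.

ii) $\theta$ is defined on $\mathbf P^+$. There is a continuous map $p\mapsto\psi_p$ from $\mathbf P$ to $L_2(\mu)$, with $\int\psi_p\,dP=0$, such that

$$\sup_{p\in\mathbf P}|\theta(p+h)-\theta(p)-\langle\psi_p,h\rangle|=o(\|h\|)\quad\text{as }\|h\|\to0,\ h\in D .$$

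iii) For some $\alpha\in(0,1/2]$ and $C<\infty$ there are estimates $\tilde\theta_m$, based on $m$ observations, with

$$P[|\tilde\theta_m-\theta(P)|>Cm^{-\alpha}]\le1/4\quad\text{for all }m\text{ and all }P\in\mathbf P^+ .$$

Write $\sigma^2(P)=\int\psi_p^2\,dP$. When ii) holds with the efficient influence function, this is the information bound.

**Theorem 2:** Assume i)–iii), and let

$$\gamma=\frac{\alpha}{2-2\alpha}.$$

For every $\eta>0$ there are estimates $T_n$ and constants $A<\infty$, $\varepsilon_0>0$ such that

$$P[|T_n-\theta(P)|>\varepsilon]\le\exp\Big\{-\frac{n\varepsilon^2}{2(\sigma(P)+\eta)^2}\Big\} \tag{3.1}$$

for all $P\in\mathbf P$, all $n$, and all $\varepsilon$ with $An^{-\gamma}\le\varepsilon\le\varepsilon_0$.

Given $\varepsilon_n\to0$ with $n^\gamma\varepsilon_n\to\infty$, we may let $\eta$ decrease slowly with $n$. This yields the exponent in (1.1) with its exact constant. For comparison, the usual device of taking the median of $\tilde\theta_m$ over blocks guarantees only an exponent of order $n\varepsilon^{1/\alpha}$. That is the wrong order if $\alpha<1/2$. If $\alpha=1/2$, its constant depends on $\tilde\theta_m$.

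The case $\alpha=1/2$ gives a necessary and sufficient condition for the usual smoothness classes. Let $\mathbf B$ be a normed space of functions whose closed unit ball is compact in $L_\infty(\mu)$. A Hölder space on a cube is an example. Let $\mathbf P_L$ be the set of densities with $\|p\|_{\mathbf B}\le L$ and $p\ge1/L$.

**Corollary 2:** Let $\theta$ be defined on $\bigcup_L\mathbf P_L$ and satisfy ii) for each $\mathbf P_L$. The following are equivalent.

a) On each $\mathbf P_L$, some estimate has error $O(n^{-1/2})$ with probability at least 3/4, uniformly in $P$.

b) On each $\mathbf P_L$ and for each $\eta>0$, some estimate satisfies (3.1) in a range $An^{-1/2}\le\varepsilon\le\varepsilon_0$.

So in these classes, if the root-$n$ rate is possible at all, the information determines the attainable accuracy at high confidence levels.

The exponent $\gamma$ cannot be increased for any $\alpha<1/2$. The first example of Ritov and Bickel is extremal.

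**Theorem 3:** Let $0<s<1/4$, $L>0$ and $\theta=\int p^2$. Let $\mathbf P$ be the set of densities on $[0,1]$ with $1/2\le p\le2$ and $|p(x)-p(y)|\le L|x-y|^s$. Then i)–iii) hold with $\alpha=4s/(1+4s)$, so that $\gamma=2s$. If $\varepsilon_n=o(n^{-2s})$ and $n\varepsilon_n^2\to\infty$, then every sequence of estimates satisfies

$$\frac1{n\varepsilon_n^2}\log\sup_{P\in\mathbf P}P[|T_n-\theta(P)|>\varepsilon_n]\to0 .$$

The idea behind Theorem 2 is as follows. On a small piece of $\mathbf P$, $\theta$ is a linear functional plus a remainder with a small Lipschitz constant. A sample mean estimates the linear part with the tail (1.1). We must therefore estimate the remainder with a much lighter tail, and there constants do not matter. This allows us to pass to a Gaussian experiment. There we show that typical observations from two different level sets of the remainder are far apart, and the isoperimetric inequality gives the tail.

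We begin with the Gaussian step. Let $E$ be a finite dimensional Euclidean space and $\xi$ a standard normal vector in $E$. We use four known facts. The first is the inequality of Maurey and Pisier (Pisier (1986), Theorem 2.2). For the others see Boucheron, Lugosi and Massart (2013).

(G1) If $F$ is a smooth Lipschitz map from $E$ to a Banach space and $\xi'$ is an independent copy of $\xi$, then $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|\le\frac\pi2\mathbb E\|DF(\xi)\xi'\|$.

(G2) If $\Pi$ is 1-Lipschitz on a bounded set $S$, then $\mathbb E\sup_{g\in S}\langle\Pi g,\xi\rangle\le\mathbb E\sup_{g\in S}\langle g,\xi\rangle$.

(G3) A real $\ell$-Lipschitz function of $\xi$ has variance at most $\ell^2$.

(G4) If $\Pr[\xi\in S]\ge1/2$, then $\Pr[\mathrm{dist}(\xi,S)\ge x]\le e^{-x^2/2}$.

**Lemma 1:** There is an absolute constant $C_0$ with the following property. Let $A_0,A_1\subset E$ be finite, and let $D_0$ be a compact convex symmetric set containing $A_1-A_0$. Let $m,r>0$. Suppose a test $\varphi:E\to[0,1]$ has power function $\bar\Phi(f)=\mathbb E\varphi(f+m^{-1/2}\xi)$ satisfying

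$$\bar\Phi(f+h)\le\tfrac1{10}\quad(f\in A_0,\ h\in D_0,\ |h|\le r),\qquad\bar\Phi(f)\ge\tfrac9{10}\quad(f\in A_1). \tag{3.2}$$

If $n\ge C_0(m+m^2r^2)$, there is a randomized test of $A_0$ against $A_1$, based on $f+n^{-1/2}\xi$, whose error probabilities are at most $\exp(-nr^2/16)$.

**Proof:** By adding and subtracting independent noise, we may replace the observation by two independent $N(f,\tau^2I)$ vectors $X',X''$, where $\tau^2=2/n$. Take $C_0\ge4$, so that $v=(1/m-\tau^2)/2\ge1/(4m)$. Put

$$\Phi_1=\varphi*N(0,vI),\qquad\Phi=\Phi_1*N(0,vI).$$

Then $\mathbb E\Phi(f+\tau\xi)=\bar\Phi(f)$. The gradients of $\Phi_1$ and $\Phi$ have norm at most $v^{-1/2}\le2\sqrt m$.

*Step 1. The gradients of $\Phi$ on a ball form a small set.* Let

$$\Gamma(x)=\mathrm{conv}\{\nabla\Phi(x+y):|y|\le2r\}.$$

The variational inequality for relative entropy gives, for $|y|\le2r$ and $\lambda>0$,

$$\lambda\langle\nabla\Phi(x+y),\xi\rangle=\int\lambda\langle\nabla\Phi_1,\xi\rangle\,dN(x+y,vI)\le\frac{2r^2}v+\log\int e^{\lambda\langle\nabla\Phi_1,\xi\rangle}\,dN(x,vI).$$

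The right side does not depend on $y$. By Jensen's inequality, the expectation of its last term is at most $\lambda^2/(2v)$. Taking $\lambda=2r$ gives $\mathbb E\sup_{g\in\Gamma(x)}\langle g,\xi\rangle\le8mr$.

For any bounded set $S$ and any $g_0\in S$, we have $\mathbb E\sup_S|\langle g,\xi\rangle|\le2\,\mathbb E\sup_S\langle g,\xi\rangle+|g_0|$. So by (G2), every 1-Lipschitz map $\Pi$ on $E$ with $\Pi0=0$ satisfies

$$\mathbb E\sup_{g\in\Gamma(x)}|\langle\Pi g,\xi\rangle|\le16mr+2\sqrt m\quad\text{for all }x. \tag{3.3}$$

*Step 2. Typical observations.* Let $N(k)=\max_{h\in D_0}\langle k,h\rangle$, a seminorm on $E$. For $j=0,\dots,J$, where $J=\lceil10r\sqrt m\rceil$, let $\Pi_j$ be the nearest point map onto the closed convex set $\{k:N(k)\le j/5\}$. It is 1-Lipschitz and fixes 0.

Let $S_f$ be the set of pairs $(x',x'')$ such that

$$|\Phi(x+y)-\bar\Phi(f+y)|\le\tfrac1{20}\quad\text{for }x\in\{x',x''\}\text{ and all }|y|\le r, \tag{3.4}$$

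$$|\langle\Pi_jg,\,x''-f\rangle|\le\tfrac1{10}\quad\text{for all }g\in\Gamma(x')\text{ and all }j\le J. \tag{3.5}$$

Apply (G1) to $\xi\mapsto(\Phi(f+\tau\xi+y))_{|y|\le r}$, with the supremum norm. By (3.3) with $\Pi$ the identity, for each of $X'$ and $X''$ the expected supremum in (3.4) is at most $\frac\pi2\tau(16mr+2\sqrt m)$.

For (3.5), condition on $X'$ and write $X''-f=\tau\xi$. The variables $Z_j=\sup_{g\in\Gamma(X')}|\langle\Pi_jg,\xi\rangle|$ have means bounded by (3.3). By (G3) their standard deviations are at most $2\sqrt m$. Hence

$$\mathbb E\max_jZ_j\le16mr+2\sqrt m+2\sqrt m\,(J+1)\le36mr+6\sqrt m .$$

By Markov's inequality, $(X',X'')\in S_f$ with probability at least 1/2, provided $C_0$ is large enough.

*Step 3. Typical sets are far apart.* Let $f_0\in A_0$ and $f_1\in A_1$. Suppose $(x_0',x_0'')\in S_{f_0}$ and $(x_1',x_1'')\in S_{f_1}$ are at distance at most $r$. Put

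$$w=x_1''-x_0'',\qquad\Psi(y)=\Phi(x_0'+y),\qquad D_r=\{h\in D_0:|h|\le r\}.$$

Using (3.4) three times and then (3.2),

$$\Psi(w)\ge\bar\Phi(f_0+w)-\tfrac1{20}\ge\Phi(x_1'')-\tfrac2{20}\ge\bar\Phi(f_1)-\tfrac3{20}\ge\tfrac{15}{20}.$$

On the other hand, $\Psi(h)\le3/20$ for every $h\in D_r$.

Let $\Gamma=\mathrm{conv}\{\nabla\Psi(y):|y|\le r\}$. This set is compact. Since $|x_1'-x_0'|\le r$, it is contained in both $\Gamma(x_0')$ and $\Gamma(x_1')$. By the mean value theorem, each $h\in D_r$ has some $g\in\Gamma$ with $\langle g,w-h\rangle\ge3/5$. By the minimax theorem, a single $g\in\Gamma$ works for all $h\in D_r$.

By the formula for the support function of an intersection (Rockafellar (1970), Corollary 16.4.1),

$$\max_{h\in D_r}\langle g,h\rangle=\min_k\{N(k)+r|g-k|\}.$$

So there is a $k$ with

$$\langle g,w\rangle\ge\tfrac35+N(k)+r|g-k| .$$

In particular $N(k)\le2r\sqrt m$. Choose $j\le J$ with $N(k)\le j/5\le N(k)+1/5$, and let $k^*=\Pi_jg$. Then $|g-k^*|\le|g-k|$ and $N(k^*)\le N(k)+1/5$. Therefore

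$$\langle k^*,w\rangle\ge\langle g,w\rangle-r|g-k|\ge\tfrac25+N(k^*).$$

But $w=(f_1-f_0)+(x_1''-f_1)-(x_0''-f_0)$, with $f_1-f_0\in D_0$. Applying (3.5) to both pairs gives $\langle k^*,w\rangle\le N(k^*)+1/5$. This is a contradiction.

Thus the sets $S^i=\bigcup_{f\in A_i}S_f$, $i=0,1$, are at distance at least $r$. Accept $A_0$ when $(X',X'')$ is at distance less than $r/2$ from $S^0$. By (G4), both error probabilities are at most $\exp\{-r^2/(8\tau^2)\}=\exp(-nr^2/16)$. □

The bound in Step 1 is the PAC-Bayesian device of Catoni (2007). The Gaussian width of a set of gradients was used to control large deviations by Eldan (2018), following Chatterjee and Dembo (2016).

The next lemma moves between sampling and the Gaussian experiment. It is a comparison of the "less noisy" type; see Makur and Polyanskiy (2018) for that ordering. The affinity of two laws is $\int\sqrt{dP\,dQ}$.

**Lemma 2:** Let $E$ be a finite dimensional subspace of $L_2(\mu)$. Let $\pi_0,\pi_1$ be finitely supported priors on densities $p\in E$ with $a\le p\le b$. Let $\rho_n$ be the affinity of the two marginal laws of a sample of size $n$. Let $\rho^G_t$ be the affinity of the two marginal laws of $p+t^{-1/2}\xi$. Then

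$$\rho_n\le2\rho^G_{n/(2b)},\qquad\rho^G_{2n/a}\le\rho_n+2/n . \tag{3.6}$$

**Proof:** Let observations from $\mu$ arrive at the times of a unit rate Poisson process $\nu_s$. Let $B_t$ be an independent standard Brownian motion in $E$. Put

$$\ell_p(s,t)=\prod_{j\le\nu_s}p(X_j)\,\exp\{\langle p,B_t\rangle-t\|p\|^2/2\},$$

$$L_i=\sum_p\pi_i(p)\ell_p,\qquad\bar p_i=L_i^{-1}\sum_p\pi_i(p)\ell_p\,p .$$

Then $\rho(s,t)=\mathbb E\sqrt{L_0L_1}$ is the affinity when one observes both a Poisson sample of mean size $s$ and the Gaussian vector of precision $t$.

A new observation at $x$ multiplies $L_i$ by $\bar p_i(x)$. In the variable $t$ we have $dL_i=L_i\langle\bar p_i,dB_t\rangle$. The jump formula and Itô's formula therefore give

$$\partial_s\rho=-\tfrac12\mathbb E\big[\sqrt{L_0L_1}\,\|\sqrt{\bar p_0}-\sqrt{\bar p_1}\|^2\big],\qquad\partial_t\rho=-\tfrac18\mathbb E\big[\sqrt{L_0L_1}\,\|\bar p_0-\bar p_1\|^2\big].$$

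The $\bar p_i$ are bounded, and all moments of the $\ell_p$ are locally bounded. So the martingale terms have mean zero and both derivatives are continuous.

Since $a\le\bar p_i\le b$, we have $b^{-1}|\partial_t\rho|\le|\partial_s\rho|\le a^{-1}|\partial_t\rho|$. Integrating along line segments gives

$$\rho(0,s/a)\le\rho(s,0)\le\rho(0,s/b).$$

Finally, $\rho(s,0)=\sum_k\Pr[\nu_s=k]\rho_k$, and $\rho_k$ is nonincreasing in $k$. Markov's inequality gives $\rho(n/2,0)\ge\rho_n/2$. Chebyshev's inequality gives $\rho(2n,0)\le\rho_n+2/n$. □

We also use two standard facts about tests. First, a test with error probabilities $e_0,e_1$ forces the affinity to be at most $\sqrt{e_0}+\sqrt{e_1}$. Second, for two dominated families there is a test whose two maximal error probabilities sum to at most the supremum of the affinities between finite mixtures from the two families. This is the theorem of Le Cam and Kraft (Kraft (1955); Le Cam (1986), Section 16.4).

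**Proof of Theorem 2:** By i) and ii), $\theta$ and $\sigma$ are bounded on $\mathbf P$. Choose $\delta\in(0,1)$ so small that, for all $P\in\mathbf P$,

$$\frac{\sigma(P)+\delta\sqrt b}{1-\sqrt\delta}\le\sigma(P)+\frac\eta4,\qquad\delta\le\frac{\eta^2}{8192\,b}. \tag{3.7}$$

Unspecified constants below may depend on $\delta$, but not on $n$, $\varepsilon$ or $P$.

*Step 1. Localization.* By compactness and the continuity of $\psi_p$, there are a number $\zeta>0$, a finite $\zeta$-net $\{p_j\}$ of $\mathbf P$, and bounded functions $\chi_j$ such that

$$\|\psi_p-\chi_j\|\le\delta\quad\text{on }U_j=\{p\in\mathbf P:\|p-p_j\|\le3\zeta\}.$$

Take a finite dimensional space of bounded functions that approximates $\mathbf P$ within $\zeta/2$. By Hoeffding's inequality, the projection estimate of $p$ in this space has error at most $\zeta$, except with probability $C_1e^{-c_1n}$. Let $\hat\jmath$ index the net point nearest to that estimate. Then

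$$P[p\notin U_{\hat\jmath}]\le C_1e^{-c_1n}. \tag{3.8}$$

Fix $j$ and define the remainder $R(p)=\theta(p)-\langle\chi_j,p\rangle$ on $\mathbf P^+$. By ii) there is $r_1\in(0,r_0]$ such that

$$|R(p+h)-R(p)|\le2\delta\|h\|\quad\text{for }p\in U_j,\ h\in D,\ \|h\|\le r_1. \tag{3.9}$$

Now take the median of a fixed number of independent copies of $\tilde\theta_m$, and subtract the sample mean of $\chi_j$. Since $\alpha\le1/2$, this gives the following. For each $u\in(0,1]$ there is an integer $m_0$ with $100\le m_0\le C_2u^{-1/\alpha}$ such that $m_0$ observations estimate $R$ with error less than $u/4$, with probability at least $1-10^{-4}$, at every point of $\mathbf P^+$.

*Step 2. Tests between level sets of $R$.* Let $\kappa=1/(1024\,b\delta^2)$ and $u_0=\min(1,4\delta r_1)$. We claim there is $C_3\ge2$ with the following property. For every real $z$ and every $u$ with $C_3n^{-\gamma}\le u\le u_0$, the sets

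$$\{p\in U_j:R(p)\le z\},\qquad\{p\in U_j:R(p)\ge z+u\}$$

can be tested from $n$ observations with the sum of the maximal errors at most

$$4\exp(-\kappa nu^2). \tag{3.10}$$

By the theorem of Le Cam and Kraft, it suffices to bound $\rho_n$ by (3.10) for priors on arbitrary finite subsets $A_0,A_1$ of these sets. Let $E$ be the span of $A_0\cup A_1$. Let $D_0\subset D$ be the convex hull of $\pm(A_1-A_0)$, and put $r=u/(4\delta)\le r_1$.

The set $A_0^+=A_0+\{h\in D_0:\|h\|\le r\}$ lies in $\mathbf P^+\cap E$. By (3.9), $R\le z+u/2$ on it. So the estimate of Step 1 tests $A_0^+$ against $A_1$ with errors at most $10^{-4}$. Hence $\rho_{m_0}\le0.02$ for all finitely supported priors on these two sets.

By (3.6), all such priors have $\rho_m^G\le0.04$, where $m=2m_0/a$. The theorem of Le Cam and Kraft, applied now in the Gaussian experiment, provides a test satisfying (3.2).

Since $1/\gamma=2/\alpha-2\ge1/\alpha$ and $u\le1$, the quantity $m+m^2r^2$ is at most a constant times $u^{-1/\gamma}$. For large $C_3$, Lemma 1 therefore applies with $n/(2b)$ in place of $n$. Using (3.6) again, all priors on $A_0$ and $A_1$ satisfy

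$$\rho_n\le2\rho^G_{n/(2b)}\le4\exp\{-nr^2/(64b)\}=4\exp(-\kappa nu^2).$$

This proves the claim.

*Step 3. An estimate of $R$.* We combine tests as in Birgé (2006). Consider the nonempty sets among

$$V_i=\{p\in U_j:\ i\le\sqrt n\,R(p)<i+1\},\qquad i\in\mathbb Z .$$

There are $O(\sqrt n)$ of them. For each pair, take a test minimizing the sum of the maximal errors. Round it to 0 or 1, which at most doubles the errors.

Let $\lambda(i)$ be the largest $|k-i|$ such that the test between $V_i$ and $V_k$ chooses $V_k$, with $\lambda(i)=0$ if there is no such $k$. Let $\hat\imath$ minimize $\lambda$, and put $\hat R_j=\hat\imath/\sqrt n$.

Suppose $p\in V_l$. If $\hat\imath\ne l$, one of them loses the test between them. So in all cases $|\hat\imath-l|\le\max\{\lambda(\hat\imath),\lambda(l)\}=\lambda(l)$.

Let $2C_3n^{-\gamma}\le x\le u_0$, so that $x\sqrt n\ge4$. If $|\hat R_j-R(p)|>x$, then $V_l$ loses to some $V_k$ with $|k-l|-1\ge x\sqrt n/2$. Apply (3.10) with $u=\min\{(|k-l|-1)/\sqrt n,\ u_0\}$ and sum over $k$. For $p\in U_j$ this gives

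$$P[|\hat R_j-R(p)|>x]\le16\sum_{i\ge x\sqrt n/2}e^{-\kappa i^2}+O(\sqrt n)\,e^{-\kappa nu_0^2}\le C_4e^{-\kappa nx^2/4}. \tag{3.11}$$

*Step 4. Conclusion.* Define

$$T_n=\hat R_{\hat\jmath}+\frac1n\sum_{i=1}^n\chi_{\hat\jmath}(X_i),$$

and write $\Lambda=\exp\{-n\varepsilon^2/[2(\sigma(P)+\eta/2)^2]\}$. Let $An^{-\gamma}\le\varepsilon\le\varepsilon_0$, with $A$ large and $\varepsilon_0$ small. Fix $j$ with $p\in U_j$.

By (3.7) and (3.11) with $x=\sqrt\delta\,\varepsilon$, the error of $\hat R_j$ exceeds $\sqrt\delta\,\varepsilon$ with probability at most $C_4e^{-2n\varepsilon^2/\eta^2}\le C_4\Lambda$.

The variable $\chi_j(X)$ is bounded and has standard deviation at most $\sigma(P)+\delta\sqrt b$. By (3.7) and Bernstein's inequality, its sample mean errs by more than $(1-\sqrt\delta)\varepsilon$ with probability at most $2\Lambda$, if $\varepsilon_0$ is small.

For small $\varepsilon_0$, the bound (3.8) is at most $C_1\Lambda$. Summing over the finitely many $j$ with $p\in U_j$ gives

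$$P[|T_n-\theta(P)|>\varepsilon]\le C_5\Lambda .$$

Finally, $n\varepsilon^2\ge A^2$ and $\sigma$ is bounded. So for large $A$ the constant $C_5$ is absorbed on replacing $\eta/2$ by $\eta$. This proves (3.1). □

**Proof of Corollary 2:** For $\mathbf P=\mathbf P_L$, the set $D$ lies in a compact subset of $L_\infty(\mu)$. Its elements of small $L_2$ norm therefore have small supremum norm. Hence $\mathbf P_L^+\subset\mathbf P_{3L}$ for small $r_0$, and Theorem 2 shows that a) implies b). For the converse, take $\varepsilon$ to be a large multiple of $n^{-1/2}$ in (3.1). □

**Proof of Theorem 3:** Condition i) holds for small $r_0$, as in the preceding proof. Condition ii) holds with $\psi_p=2(p-\theta(p))$ and remainder $\|h\|^2$.

The rate in iii) is that of Bickel and Ritov (1988). To obtain it, divide $[0,1]$ into $k$ equal cells, and take $k$ times the proportion of pairs of observations that share a cell. On $\mathbf P^+$ this estimate has bias $O(k^{-2s})$ and variance $O(m^{-1}+km^{-2})$. Take $k$ of order $m^{2/(1+4s)}$.

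For the lower bound we use a prior with random signs, as Ritov and Bickel do. Write $\varepsilon=\varepsilon_n$. Let $h(y)=\sqrt2\sin(2\pi y)$ on $[0,1]$, and let $h=0$ elsewhere. With independent uniform signs $\Delta_i$, put

$$t_\Delta(x)=\sqrt{3\varepsilon}\,\sum_{i=0}^{k-1}\Delta_i\,h(kx-i),\qquad k=\lfloor c\,\varepsilon^{-1/(2s)}\rfloor. \tag{3.12}$$

The Hölder constant of $t_\Delta$ is $O(\sqrt\varepsilon\,k^s)$. So for small $c$ and large $n$, the density $1+t_\Delta$ belongs to $\mathbf P$. It has $\theta=1+3\varepsilon$. Also $k/n\to\infty$.

Let $P_0$ be the uniform distribution, and let $\mathcal L$ be the likelihood ratio of the mixture to $P_0^n$. With $\Delta'$ an independent copy of $\Delta$,

$$E_0\mathcal L^2=\mathbb E\Big(1+\frac{3\varepsilon}k\sum_i\Delta_i\Delta_i'\Big)^n\le\exp\Big(\frac{9n^2\varepsilon^2}{2k}\Big)=\exp\{o(n\varepsilon^2)\}.$$

There are two cases. In the first, $T_n$ errs by more than $\varepsilon$ with probability at least 1/2 at some $1+t_\Delta$. In the second, the event $B=\{T_n\ge1+2\varepsilon\}$ has probability at least 1/2 under the mixture. Cauchy–Schwarz then gives $P_0^n(B)\ge1/(4E_0\mathcal L^2)$. Since $\theta(P_0)=1$, the conclusion follows in both cases. □

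**Note:** 1) Theorem 2 is false if iii) is assumed only on $\mathbf P$. Let $\mu$ be uniform on $[0,1]\times\{-1,1\}^2$, and consider the densities

$$p(z,y_1,y_2)=(1+t(z)y_1)(1+t(z)y_2),$$

where $|t|\le1/2$ and $t$ lies in a Hölder ball of order $s<1/4$. For any $p$, let $t_p(z)$ be the average of $p(z,y)(y_1+y_2)/2$ over $y$, and put $\theta(p)=\int t_p^2$. Conditions i) and ii) hold with $\psi_p=t(z)(y_1+y_2-2t(z))$, so $\sigma=0$ at $t=0$. On $\mathbf P$ we have $\theta=EY_1Y_2$, which is estimable at rate $n^{-1/2}$.

Now take $t=t_\Delta$ from (3.12), with $n^{-1/2}\ll\varepsilon\ll n^{-2s}$. Since $\int pp'\,d\mu=\int(1+tt')^2$ and $\int h^4=3/2$, we get $E_0\mathcal L^2\le\exp(14n\varepsilon^2)$ for large $n$. The last argument in the proof of Theorem 3 then contradicts (3.1) whenever $1/(2\eta^2)>14$.

2) Even when $\alpha=1/2$, the conclusion of Theorem 2 cannot be strengthened to uniform efficiency in the usual sense. Take $s=1/4$ and $\varepsilon=n^{-1/2}$ in the proof of Theorem 3. Then i)–iii) hold with $\alpha=1/2$, and $E_0\mathcal L^2$ stays bounded. So every estimate errs by more than $n^{-1/2}$, with probability bounded away from 0, along a sequence of densities for which $\sigma\to0$.

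3) Theorems 1 and 2 are existence results. Their estimates use an extension of $\theta$ and minimax tests respectively, and we make no claim about the cost of computing them. Condition i) excludes the model of Engle et al. with normal errors, for which we have proved only Corollary 1.
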